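# THE MAXIMUM LIKELIHOOD PROCEDURE IS NOT RATE OPTIMAL FOR SET COMPOUND ESTIMATION IN RETRACTED FAMILIES

Claude

*Autonomous unpublished manuscript*

## Summary

We study set compound estimation of $\theta_1,\dots,\theta_n\in[0,L]$ under squared-error loss. The $j$th observation has a known density, bounded above and away from zero, retracted to $[\theta_j,\theta_j+1]$. The procedure examined is Bayes versus the nonparametric maximum likelihood estimate of the empiric distribution of the parameters. For $1<L_0\le L\le n^{1/2}$ and large $n$, its maximal modified regret is at least a constant times $\min\{1,(L^4/n)^{2/5}\}$, whereas a minimum distance procedure has modified regret $O(Ln^{-1/2})$. Thus maximum likelihood loses a power of $n$ for every fixed $L>1$. When $L=n^\alpha$ with $1/4\le\alpha<1/2$, its maximal regret does not even tend to zero, although that of the other procedure does. For the uniform distributions on $[\theta,\theta+1]$ we prove that the lower bound is the true order, up to a factor $(\log n)^2$.

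## 0. Introduction

Let $f$ be a known measurable function with $1/m\le f\le1$, and let $\Omega=[0,L]$ with $L\ge1$. For $\theta\in\Omega$, let $P_\theta$ have the Lebesgue density

$$p_\theta(x)=q(\theta)f(x)[\theta\le x\le\theta+1],\qquad q(\theta)=\Big(\int_\theta^{\theta+1}f\Big)^{-1},\tag{1}$$

where $[A]$ is the indicator of $A$. The choice $f\equiv1$ gives the uniform location family.

We observe independent $X_j\sim P_{\theta_j}$, $j=1,\dots,n$. Write $G_n$ for the empiric distribution of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ and $R(G)$ for the Bayes risk versus $G$ with one observation. The modified regret of a procedure $\mathbf t$ is

$$D(\boldsymbol\theta,\mathbf t)=n^{-1}\sum_{j=1}^n\mathbf E\big(t_j(X_1,\dots,X_n)-\theta_j\big)^2-R(G_n).\tag{2}$$

To a distribution $G$ on $\Omega$ we attach the measure $dQ=q\,dG$; likewise $Q_n$ goes with $G_n$, $\hat Q$ with $\hat G$, and so on. Put

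$$r_Q(x)=Q[x-1,x],\qquad t_Q(x)=\frac1{r_Q(x)}\int_{[x-1,x]}\theta\,dQ(\theta),\tag{3}$$

with $t_Q(x)=x$ if $r_Q(x)=0$. Then $fr_Q$ is the mixed density and $t_Q$ is Bayes versus $G$. A two-stage procedure first estimates $G_n$ and then applies the resulting Bayes rule to every $X_j$.

For the uniform family, Fox [3] gave a Lévy consistent estimate of $G_n$, and in [4] he treated the empirical Bayes problem without rates. For retracted families, Nogami [10] obtained the rate $O(n^{-1/3})$ by estimating the Bayes rule directly. In [11], with $\Omega$ bounded and $1/f$ Lipschitz, she obtained $O((n^{-1}\log n)^{1/4})$ for a two-stage procedure. She also showed that the regret cannot be made to vanish when $\Omega$ is the whole line. These results raise two questions: which first stage should be used, and how long may $\Omega$ be?

The usual first stage today is the nonparametric maximum likelihood estimate of Robbins [13] and Kiefer and Wolfowitz [8]. This is a distribution $\hat G$ on $\Omega$ that maximizes $\prod_j r_Q(X_j)$. One exists by upper semicontinuity, and our results hold for every measurable choice. We write $\hat{\boldsymbol\theta}$ for the procedure $\hat\theta_j=t_{\hat Q}(X_j)$. For bounded normal or Poisson means the corresponding procedure has optimal regret, at least up to logarithms; see Jiang and Zhang [7], Polyanskiy and Wu [12], Jana, Polyanskiy and Wu [6], and Chen and Wu [2]. In the uniform family $\hat G$ is known to estimate the mean of a fixed regular prior efficiently; see van de Geer [14], Section 11.2, and Groeneboom and Jongbloed [5], who also discuss its pointwise behavior.

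We show that in the family (1) the procedure $\hat{\boldsymbol\theta}$ is nevertheless suboptimal by a power of $n$. We know of no earlier example of this in a location family.

In Section 1 we bound the modified regret of any two-stage procedure by a distance between integrated distribution functions (Theorem 1.1). This bound plays the part of the Lévy distance bound in [11]. It also supplies a standard of comparison, a minimum distance procedure $\tilde{\boldsymbol\theta}$ with

$$\sup_{\boldsymbol\theta}|D(\boldsymbol\theta,\tilde{\boldsymbol\theta})|\le CmLn^{-1/2}\qquad\text{(Theorem 1.2)}.$$

The main results are in Sections 2 and 3. For $f\equiv1$, Theorem 2.1 gives

$$\sup_{\boldsymbol\theta}|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C(L^4/n)^{2/5}(\log n)^2.$$

For every $f$ as above, $1<L_0\le L\le n^{1/2}$ and large $n$, Theorem 3.1 gives

$$\sup_{\boldsymbol\theta}D(\boldsymbol\theta,\hat{\boldsymbol\theta})\ge c\min\{1,(L^4/n)^{2/5}\}.$$

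The unfavorable parameters depend on $n$. We do not remove the logarithmic gap, and we do not prove the upper bound for general $f$.

Informally, the exponent arises as follows. Put most of the parameters at the two ends of $\Omega$, and a fraction $w$ at each integer between them. Spreading the small atoms uniformly over $\Omega$ changes the mixed density only where the large atoms hide the change, at a cost of about $nw^2$ in log likelihood. But a spread measure can be adjusted to the accidental fluctuations of the sample, which gains about $L(nw)^{1/3}$. So the likelihood prefers the wrong measure until $w$ reaches the order $L^{3/5}n^{-2/5}$, and the regret is then of order $Lw$.

Comparing what a criterion can gain near the truth and away from it is an idea familiar from Birgé and Massart [1]. Their suboptimal estimators live on classes with divergent entropy integral, whereas here the functions $r_Q$ have uniformly bounded variation.

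*Notational conventions*

A finite measure and its right-continuous distribution function share a letter, and $|Q|$ is the total mass. We take $n\ge2$ and write $l=\log n$. The empiric distribution of the observations is $P_n$, its expectation is $P$, and $Z=P_n-P$. The letters $I,J$ denote intervals. The pointwise variation of $\phi$ on $I$ is $V_I(\phi)$, and $\|\phi\|_I=\sup_I|\phi|+V_I(\phi)$. Positive constants $C,c$ may change from line to line; they are absolute before Section 3.

## 1. A bound for the modified regret of two-stage procedures

We begin with four elementary facts.

First, if $\phi\ge0$ has bounded variation on $I$, then for almost every $y>0$ the set $\{\phi>y\}$ is a finite union of intervals. Their number has integral at most $\|\phi\|_I$ with respect to $y$. Hence, for a finite signed measure $\mu$,

$$\int_I\phi\,d\mu\le\|\phi\|_I\sup_{J\subset I}\mu(J)^+\quad(\phi\ge0),\qquad\Big|\int_I\phi\,d\mu\Big|\le2\|\phi\|_I\sup_{J\subset I}|\mu(J)|\quad(\text{any }\phi).\tag{4}$$

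Second, on $[a,a+1]$ we have $r_Q(x)=Q[x-1,a]+Q(a,x]$, a sum of two nonnegative monotone terms. Let $F$ be nondecreasing and concave on $[0,\infty)$. In absolute value, an increment of $F(r_Q)$ is at most the sum of the increments of $F$ applied to the two terms separately. Thus

$$V_I(F(r_Q))\le2\{F(|Q|)-F(0)\}\qquad\text{if }|I|\le1.\tag{5}$$

Third, $Q(x)=\sum_{i\ge0}r_Q(x-i)$ almost everywhere; this is the inversion used in [3] and [11]. With $J^*=\bigcup_{i\ge0}(J-i)$ it gives

$$\int_JQ(x)\,dx=\int_{J^*}r_Q(x)\,dx\qquad\text{if }|J|\le1.\tag{6}$$

Fourth, there is an event $\mathcal E$ of probability at least $1-1/n$ on which

$$|Z(J)|\le C\{(P(J)l/n)^{1/2}+l/n\}\qquad\text{for all }J.\tag{7}$$

Indeed, Bernstein's inequality gives (7) simultaneously for the intervals whose ends are $i/n$-quantiles of $P$. Any other interval lies between two of these whose probabilities differ by at most $2/n$.

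DEFINITION 1.1. For finite measures $Q,Q'$ on $\Omega$, let

$$\Delta(Q,Q')=\sup_{|J|\le1}\Big|\int_J\{Q(x)-Q'(x)\}\,dx\Big|.$$

This distance is continuous under weak convergence. By (6),

$$\Delta(Q,Q')\le\int|r_Q-r_{Q'}|\,dx.\tag{8}$$

Let $\mathcal T$ be the set of nondecreasing $t$ with $x-1\le t(x)\le x$. Every $t_Q$ belongs to $\mathcal T$, because moving the window $[x-1,x]$ to the right removes its smallest points and adds larger ones. For $t\in\mathcal T$, the function $s(x)=x-t(x)$ lies in $[0,1]$ and has variation at most $3$ on each unit interval.

LEMMA 1.1. *For finite measures $Q,Q'$ on $\Omega$,*

$$\int(t_Q-t_{Q'})^2(r_Q+r_{Q'})\,dx\le CL\,\Delta(Q,Q').\tag{9}$$

PROOF. For $t\in\mathcal T$ put $\rho_t(\theta)=\int_\theta^{\theta+1}(t(x)-\theta)^2dx$. By (3),

$$\int(\rho_t-\rho_{t_Q})\,dQ=\int(t-t_Q)^2r_Q\,dx.$$

Let $\rho=\rho_{t_{Q'}}-\rho_{t_Q}$, a Lipschitz function vanishing outside $[-1,L+1]$. Apply the last identity to both $Q$ and $Q'$. The left side of (9) then equals

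$$\int\rho\,d(Q-Q')=\int\rho'(\theta)\{Q'(\theta)-Q(\theta)\}\,d\theta.$$

Almost everywhere,

$$\rho_t'(\theta)=(1-s(\theta+1))^2-s(\theta)^2-1+2\int_\theta^{\theta+1}s.$$

The right side has $\|\cdot\|_I\le C$ on each unit interval $I$. Using (4) on each such interval proves (9). ∎

LEMMA 1.2. *For every $\boldsymbol\theta\in\Omega^n$,*

$$\mathbf E\sup_{t\in\mathcal T}\Big|n^{-1}\sum_j\big\{(t(X_j)-\theta_j)^2-\mathbf E(t(X_j)-\theta_j)^2\big\}\Big|\le C(L/n)^{1/2}.$$

PROOF. With $u_j=X_j-\theta_j\in[0,1]$, the $j$th loss is $u_j^2-2u_js(X_j)+s(X_j)^2$. For $i=0,1,2$, let $\mu_i$ be the measure $\sum_ju_j^i\delta_{X_j}$ minus its expectation. By (4), the supremum is at most

$$Cn^{-1}\sum_{i=0}^2\ \sum_{0\le k\le L+1}\ \sup_{J\subset[k,k+1)}|\mu_i(J)|.$$

Symmetrize, and apply Doob's inequality given the observations. This bounds the expectation of the inner supremum by $C(nP[k,k+1))^{1/2}$. The Schwarz inequality finishes the proof. ∎

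For a fixed $t$, the average of the $\mathbf E(t(X_j)-\theta_j)^2$ equals $R(G_n)+\int(t-t_{Q_n})^2fr_{Q_n}\,dx$. Since $f\le1$, the two lemmas give the following bound.

**THEOREM 1.1.** *Let $G'$ be any estimate with values in the distributions on $\Omega$, and let $\mathbf t$ be the two-stage procedure based on it. Then*

$$|D(\boldsymbol\theta,\mathbf t)|\le CL\,\mathbf E\Delta(Q',Q_n)+C(L/n)^{1/2}\qquad\text{for all }\boldsymbol\theta\in\Omega^n.$$

By (6), the statistic $S_n(J)=n^{-1}\sum_j[X_j\in J^*]/f(X_j)$ is unbiased for $\int_JQ_n$. From a fixed weakly dense sequence of distributions on $\Omega$, let $\tilde G$ be the first that comes within $n^{-1/2}$ of minimizing $\sup_{|J|\le1}|\int_JQ-S_n(J)|$. Let $\tilde{\boldsymbol\theta}$ be the two-stage procedure based on $\tilde G$.

**THEOREM 1.2.** *For all $\boldsymbol\theta\in\Omega^n$, $|D(\boldsymbol\theta,\tilde{\boldsymbol\theta})|\le CmLn^{-1/2}$.*

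PROOF. Each $J^*$ is the intersection of a half-line with the set of $x$ whose residue modulo $1$ lies in an arc. These sets form a Vapnik–Červonenkis class whose index does not depend on $L$. Symmetrization and the entropy bound for such classes ([15], Sections 2.2, 2.3 and 2.6) give

$$\mathbf E\sup_{|J|\le1}\Big|S_n(J)-\int_JQ_n\Big|\le Cmn^{-1/2}.$$

By the triangle inequality, $\mathbf E\Delta(\tilde Q,Q_n)\le Cmn^{-1/2}$. Now apply Theorem 1.1. ∎

## 2. A rate $O(n^{-2/5}(\log n)^2)$ for $\hat{\boldsymbol\theta}$ in the uniform family

In this section $f\equiv1$, so that $Q=G$ and $P$ has density $r=r_{G_n}$. Until Theorem 2.1 we assume that $L\le n^{1/4}$, that $n$ exceeds a large absolute constant, and that $\mathcal E$ occurs. Set

$$\gamma=L^{3/5}n^{-2/5}l^2,\qquad K=\lceil(n\gamma)^{1/3}\rceil,\qquad\lambda=l(n\gamma)^{-2/3},\qquad\varepsilon=n^{-3}.$$

Then $K\ge n^{1/5}$, $\varepsilon\le\lambda$, and

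$$L\lambda=\gamma l^{-7/3},\qquad LK/n\le2\gamma^2l^{-10/3},\qquad Ll^{3/2}n^{-1/2}\le\gamma.\tag{10}$$

Our aim is to show $\Delta(\hat G,G_n)\le C\gamma$. Lemma 2.1 separates a rapidly oscillating part from $Z$. Lemma 2.2, the main step, controls the effect of this part by a maximum principle. Lemma 2.3 controls the effect of the rest by concavity.

For each integer $k\in[0,L+1)$, cut $(k,k+1)$ wherever one of the monotone functions $G_n[x-1,k]$ and $G_n(k,x]$ crosses a level $2^i/n$, $i\ge0$. We obtain at most $CLl$ open intervals, which we call pieces. On a piece each of the two functions either vanishes or varies by a factor of at most $2$. Hence on a piece $I=(a,a')$,

$$w_I\le r\le2w_I,\qquad\text{where }w_I=G_n[a'-1,a].$$

If $w_I|I|\ge9\gamma$, we call $(a+4\gamma/w_I,\ a'-4\gamma/w_I)$ the core of $I$; other pieces have no core. A core has $P$-measure at least $\gamma$. What remains of the pieces consists of at most $CLl$ intervals, each of $P$-measure at most $18\gamma$. We write $\|\cdot\|_2$ for the norm of $L^2(P)$.

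LEMMA 2.1. *There is a function $b$ with $|b|\le r/2$ that has the following properties.*

(a) *The function $B(x)=\int_{-\infty}^xb$ vanishes outside the cores. It satisfies $|B|\le\lambda w_I/2$ on the core of $I$, and $|B|\le C(l/n)^{1/2}$ everywhere.*

(b) *Whenever $|\psi|\le1$,*

$$\int\psi\,(dZ-b\,dx)\le\gamma\|\psi\|_2+\gamma^2\{1+V_{\mathbb R}(\psi)/(Ll)\}.$$

PROOF. Divide each core into $K$ intervals of equal $P$-measure, called blocks. Divide each block into sub-blocks of $P$-measure between $l^2/n$ and $2l^2/n$. For $x$ in a sub-block $J'$ of a block $J$, put

$$b(x)=r(x)\Big\{\frac{Z(J')}{P(J')}-\frac{Z(J)}{P(J)}\Big\},$$

and put $b=0$ outside the cores. By (7), both quotients are at most $Cl^{-1/2}\le1/4$ in absolute value.

The integral of $b$ over a block $J$ is zero, and on $J$

$$|B|\le2\sup_{J''\subset J}|Z(J'')|\le C(P(J)l/n)^{1/2}.$$

In the core of $I$ we have $P(J)\le2w_I/K$ and $w_I\ge\gamma$. Hence $|B|/w_I\le Cl^{1/2}(n\gamma)^{-2/3}\le\lambda/2$, which proves (a).

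For (b), divide each interval outside the cores into at most $18K$ further blocks of measure $\gamma/K$ and one remainder of smaller measure. Let $\xi=Z(J)/P(J)$ on each block $J$ of either kind, and $\xi=0$ elsewhere. There are at most $CLlK$ blocks, so (7) and (10) give

$$\|\xi\|_2^2\le CLl^2K/n\le\gamma^2.$$

Consider $d\mu=dZ-b\,dx-\xi\,dP$. It gives mass zero to each sub-block and to each block outside the cores. Within any one of these, or within a remainder, (7) gives $\sup_J|\mu(J)|\le Cl^{1/2}K/n$. On each set of mass zero, apply (4) to $\psi$ minus one of its values there. On the at most $CLl$ remainders, apply (4) to $\psi$ itself. We obtain

$$\int\psi\,d\mu\le Cl^{1/2}Kn^{-1}\{Ll+V_{\mathbb R}(\psi)\}.$$

Together with (10) and $\int\psi\xi\,dP\le\gamma\|\psi\|_2$, this proves (b). ∎

For $0\le\tau\le1$ let $\nu_\tau=r+\tau b+\varepsilon$, and let $H_\tau$ maximize

$$\int_0^{L+1}\{\nu_\tau\log(r_H+\varepsilon)-r_H\}\,dx$$

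over finite measures $H$ on $\Omega$. The criterion is continuous in $(\tau,H)$ for weak convergence, and it tends to $-\infty$ as $|H|\to\infty$, uniformly in $\tau$. It is strictly concave in $H$, since $r_H$ determines $H$. So $H_\tau$ exists, is unique, and is weakly continuous in $\tau$. Also $H_0=G_n$.

For $H=H_\tau$, define

$$M(x)=H(x)+\varepsilon x,\qquad\bar r(x)=M(x)-M(x-1),$$

$$\Pi(x)=\int_{-\infty}^x(1-\nu_\tau/\bar r)\,dy,\qquad\Lambda(x)=\Pi(x+1)-\Pi(x).$$

Here $\bar r=r_H+\varepsilon$ almost everywhere, $\Pi$ is Lipschitz, and $\Pi'=0$ outside $[0,L+1]$. Adding an atom to $H$, or rescaling $H$, cannot increase the criterion. Therefore

$$\Lambda\ge0\ \text{ on }\Omega,\qquad\Lambda=0\ \text{ on the support of }H.\tag{11}$$

Since $\Pi'\le1$, (11) gives $\int_\theta^{\theta+1}|\Pi'|\le2$ for $\theta\in\Omega$. Moreover,

$$0=\int\Lambda\,dH=\int(\bar r-\varepsilon)\Pi'\,dx=|H|-1-\varepsilon\Pi(L+1).$$

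It follows that

$$|\Pi|\le6L,\qquad\big||H|-1\big|\le6L\varepsilon\le n^{-2}.\tag{12}$$

LEMMA 2.2. $\Delta(H_1,G_n)\le\gamma$.

PROOF. The function $\tau\mapsto\Delta(H_\tau,G_n)$ is continuous and vanishes at $0$. It therefore suffices to show that $\Delta(H_\tau,G_n)\le\gamma$ implies $\Delta(H_\tau,G_n)\le\gamma/2$. Fix such a $\tau$, and write $H=H_\tau$ and $e(x)=H(x)-G_n(x)$.

Let $x$ lie in the core of $I=(a,a')$, and let $\delta=4\gamma/w_I$. By monotonicity,

$$\bar r(x)\ge\delta^{-1}\int_{x-\delta}^xH-\delta^{-1}\int_{x-1}^{x-1+\delta}H\ge G_n[a'-1,a]-2\gamma/\delta=w_I/2.$$

Lemma 2.1(a) now gives

$$|B|\le\lambda\bar r\qquad\text{everywhere}.\tag{13}$$

We shall apply the maximum principle to

$$U(x)=\int_{-\infty}^xe\,dy+\int_{(-\infty,x]}\Pi\,dH-\sigma M(x),$$

where $\sigma$ is chosen to make $U(L)=0$. By (12), $|\sigma|\le CL$ and

$$|U|\le CL\varepsilon\qquad\text{on }\partial=[-1,0)\cup(L,L+1].\tag{14}$$

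The basic identity is

$$U(x)-U(x-1)=\bar r(x)\{\Pi(x)-\sigma\}+\tau B(x).\tag{15}$$

To verify it, cancel the terms in $\sigma$. Both sides are then right-continuous and vanish for $x<0$. By (11), $\Pi(x-1)=\Pi(x)$ whenever $x-1$ is in the support of $H$. So the left side has differential $(r_H-r)\,dx+\Pi\,d\bar r$. The right side has differential $\Pi\,d\bar r+(\bar r-\nu_\tau+\tau b)\,dx$, which is the same.

Introduce the operator

$$\mathcal A\phi(x)=\frac{\phi(x+1)-\phi(x)}{\bar r(x+1)}-\frac{\phi(x)-\phi(x-1)}{\bar r(x)},\qquad x\in\Omega.$$

By (13) and (15), $|\mathcal AU-\Lambda|\le2\lambda$.

Next we construct a barrier. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=(|y|+\varepsilon)^{-1}$, and put

$$\Theta(x)=\sum_{k=0}^{\lfloor L\rfloor}\Phi(M(x)-M(k)).$$

Then $0\le\Theta\le CLl$ on $[-1,L+1]$. For $x\in\Omega$, let $g$ be the triangular function on $[M(x-1),M(x+1)]$ with peak $1$ at $M(x)$. The $k$th summand contributes

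$$\int g(y)\,\Phi''(y-M(k))\,dy\ge0$$

to $\mathcal A\Theta(x)$. For $k=\lfloor x\rfloor$, the point $M(k)$ lies in $[M(x-1),M(x)]$. On that interval $\Phi''(y-M(k))\ge1/(2\bar r(x))$, and $g$ has integral $\bar r(x)/2$. Hence $\mathcal A\Theta\ge1/4$. The functions $W_\pm=U\pm12\lambda\Theta$ therefore satisfy

$$\mathcal AW_+\ge\lambda,\qquad\mathcal AW_-\le\Lambda-\lambda\qquad\text{on }\Omega.\tag{16}$$

As $\bar r\ge\varepsilon$, the first inequality gives $W_+(x)\le\max W_+(x\pm1)-\lambda\varepsilon/2$ on $\Omega$. So the supremum of $W_+$ on $[-1,L+1]$ equals its supremum on $\partial$.

We claim that the infimum of $W_-$ on $[-1,L+1]$ likewise equals its infimum on $\partial$. Otherwise there is a minimizing sequence $x_i\in\Omega$, and we may assume $x_i\to x_*$. At a point of $\Omega$ where $\Lambda\le\lambda/2$, (16) gives

$$W_-(x)\ge\min W_-(x\pm1)+\lambda\varepsilon/4.$$

Hence $\Lambda(x_i)>\lambda/2$ eventually, and by (11) the point $x_*$ is outside the support of $H$. In a neighborhood of $x_*$, then, $H$ is constant, $e$ is nonincreasing, and $M$ is affine with positive slope. There $U$ is concave and $\Theta$ is strictly convex. Thus $W_-$ is strictly concave near $x_*$ and has a local minimum at $x_*$, which is impossible.

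These two conclusions and (14) give $|U|\le CLl\lambda$ on $[-1,L+1]$. By (13) and (15),

$$|\Pi-\sigma|\le CLl\lambda/\bar r+\lambda\qquad\text{on }\Omega.$$

Let $J=(y,y']\subset[-1,L+1]$ have length at most $1$. On $J$ we have $\bar r(x)\ge H(y,x]+\varepsilon$, so that $\int_JdH/\bar r\le\log(1+|H|/\varepsilon)\le Cl$. Consequently,

$$\Big|\int_Je\Big|=\Big|U(y')-U(y)+\sigma\varepsilon|J|-\int_J(\Pi-\sigma)\,dH\Big|\le CLl^2\lambda=C\gamma l^{-1/3}\le\gamma/2.$$

These intervals suffice, since $e$ is zero on $(-\infty,0)$ and constant on $[L,\infty)$. ∎

The next proof uses the standard device of comparing two densities with their average; compare [14], Chapter 4.

LEMMA 2.3. $\int|r_{\hat G}-r_{H_1}|\,dx\le C\gamma$.

PROOF. For $H,H'$ among $\hat G,H_0,H_1$, put

$$\psi_{H',H}=\frac{r_{H'}-r_H}{r_{H'}+r_H+2\varepsilon}=\tanh\Big\{\frac12\log\frac{r_{H'}+\varepsilon}{r_H+\varepsilon}\Big\}.$$

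This function is bounded by $1$ and vanishes outside $[0,L+1]$. By (5), its variation is at most $CLl$.

The first order condition for $\hat G$ (Lindsay [9]) states that $\int r_H/r_{\hat G}\,dP_n\le|H|$ for every finite measure $H$ on $\Omega$. Taking $H=\delta_{\theta_j}$ shows that $r_{\hat G}(X_j)\ge1/n$. Now use $2(1-z)/(1+z)\ge1-z$ with $z=(r_H+\varepsilon)/(r_{\hat G}+\varepsilon)$. For $H=H_0,H_1$ we obtain

$$2\int\psi_{\hat G,H}\,dP_n\ge1-|H|-n\varepsilon\ge-2n^{-2}.\tag{17}$$

On the other hand, (11) gives $\int\Lambda\,d(H'-H_\tau)\ge0$. In terms of $\psi=\psi_{H',H_\tau}$, this reads

$$\int\Big(2\psi+\frac{2\psi^2}{1-\psi}\Big)\nu_\tau\,dx\le|H'|-|H_\tau|\le2n^{-2}.\tag{18}$$

Take $\psi=\psi_{\hat G,H_1}$. Since $\nu_1\ge r/2$, it follows from (17), (18) and Lemma 2.1(b) that

$$\tfrac12\|\psi\|_2^2\le Cn^{-2}+2\int\psi\,(dZ-b\,dx)\le2\gamma\|\psi\|_2+C\gamma^2.$$

Therefore

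$$\|\psi_{\hat G,H_1}\|_2\le C\gamma.\tag{19}$$

It remains to account for the region where $r$ is relatively small. Put

$$\mathcal H(H')=\int\frac{(r_{H'}-r)^2}{r_{H'}+r+2\varepsilon}\,dx.$$

For $\tau=0$, (18) says that $\mathcal H(H')\le2n^{-2}-2\int\psi_{H',H_0}\nu_0\,dx$. For $H'=\hat G$, combine this with (17). For $H'=H_1$, combine it with the case $\tau=1$, $H'=H_0$ of (18). The results are

$$\mathcal H(\hat G)\le Cn^{-2}+2\int\psi_{\hat G,H_0}\,dZ,\qquad\mathcal H(H_1)\le Cn^{-2}+2\int\psi_{H_1,H_0}\,b\,dx.$$

By (4), (7), Lemma 2.1(a) and (10), both are at most $CLl^{3/2}n^{-1/2}\le C\gamma$.

Finally, $u\le4r+4\varepsilon+3(u-r)^2/(u+r+2\varepsilon)$ for all $u\ge0$. Hence

$$\int|r_{\hat G}-r_{H_1}|\,dx=\int|\psi_{\hat G,H_1}|(r_{\hat G}+r_{H_1}+2\varepsilon)\,dx\le8\|\psi_{\hat G,H_1}\|_2+3\mathcal H(\hat G)+3\mathcal H(H_1)+CL\varepsilon,$$

and (19) completes the proof. ∎

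**THEOREM 2.1.** *Let $f\equiv1$ and $\Omega=[0,L]$ with $L\ge1$. There is an absolute constant $C$ such that*

$$|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C(L^4/n)^{2/5}(\log n)^2\qquad\text{for all }n\ge2,\ \boldsymbol\theta\in\Omega^n.$$

PROOF. Since $|D|\le1$, we may assume that $n$ is large and $L\le n^{1/4}$. Lemmas 2.2 and 2.3 and (8) give $\Delta(\hat G,G_n)\le C\gamma$ on $\mathcal E$. Off $\mathcal E$ the distance is at most $1$. Hence $\mathbf E\Delta(\hat G,G_n)\le C\gamma$, and Theorem 1.1 applies. ∎

## 3. A counterexample to any rate faster than $n^{-2/5}$ for $\hat{\boldsymbol\theta}$

We return to a general $f$ and assume $1<L_0\le L\le n^{1/2}$. Constants may now depend on $m$ and $L_0$. Two small numbers $\kappa$ and $\eta$ will be chosen below. The constants $C,c$ do not depend on them, but the meaning of "large $n$" may.

With $0<\kappa\le1/4$, set

$$w=\kappa^2\min\{L^{3/5}n^{-2/5},\,L^{-1}\},\qquad N=nw,\qquad T=LN^{1/3}.$$

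Then

$$N\ge\kappa^2n^{1/2},\qquad nw^2\le\kappa^2T.\tag{20}$$

Let

$$Q=a(\delta_0+\delta_L)+w\sum_{1\le k<L}\delta_k,\tag{21}$$

where $k$ runs over integers and $a$ makes $dG=dQ/q$ a probability. Then $1/4\le a\le m/2$.

In this section the $\theta_j$ are drawn independently from $G$. The $X_j$ are then independent with common law $P$ and density $fr$, where $r$ is the right-continuous version of $r_Q$. On $(1,L)$ we have $r=w$, and $t_Q(x)=\lfloor x\rfloor$ except at the integers. On $(0,1)$ and on $(L,L+1)$, the function $r$ takes only the values $a$ and $a+w$.

Put

$$S=\sum_{j:\,1<X_j<L}(\hat\theta_j-\lfloor X_j\rfloor)^2.$$

We have $\mathbf ER(G_n)\le R(G)$, and $t_Q(X_j)$ is the conditional mean of $\theta_j$ given all the observations. Hence

$$\sup_{\boldsymbol\theta}D(\boldsymbol\theta,\hat{\boldsymbol\theta})\ge n^{-1}\sum_j\mathbf E(\hat\theta_j-\theta_j)^2-R(G)\ge n^{-1}\mathbf ES.\tag{22}$$

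For a finite measure $Q'$ on $\Omega$, let

$$\mathcal L(Q')=\sum_j\log r_{Q'}(X_j)-n\int fr_{Q'}\,dx.$$

Among the multiples of a given measure, $\mathcal L$ is largest when $\int fr_{Q'}=1$. So $\hat Q$ maximizes $\mathcal L$ over all finite measures on $\Omega$. Lemma 3.1 shows that, with probability bounded away from zero, $\mathcal L(\hat Q)-\mathcal L(Q)$ is at least of order $T$. Lemma 3.3 shows that so large a gain is unlikely to occur together with a small $S$.

LEMMA 3.1. *There are positive $\kappa,c_1,c_2$, depending only on $m$ and $L_0$, such that for large $n$*

$$\mathbf P\{\mathcal L(\hat Q)-\mathcal L(Q)\ge c_2T\}\ge3c_1.$$

PROOF. Let $Q^0$ be $a(\delta_0+\delta_L)$ plus $w$ times Lebesgue measure on $\Omega$. The function $h_0=r_{Q^0}/r-1$ vanishes on $(1,L)$, and $|h_0|\le4w$ almost surely under $P$.

Let $K=\lceil N^{1/3}\rceil$. Let $\mathcal I$ consist of the intervals $(i/K,(i+1)/K)\subset(1,L)$ for which $\lfloor i/K\rfloor$ is odd. Their number lies between $cT$ and $2T$. For $I\in\mathcal I$, let $g_I(x)$ be the distance from $x$ to the complement of $I$, and put

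$$h_I(x)=w\{g_I(x)-g_I(x-1)\}/r(x),\qquad\zeta_I=n\int h_I\,dZ.$$

The sets $I\cup(I+1)$ carrying the $h_I$ are disjoint, and each has probability at most $2m/K\le1/2$. Also $|h_I|\le1/(2K)$. Since $\int g_I^2=1/(12K^3)$,

$$(96m)^{-1}\le n\int h_I^2\,dP\le1/6.$$

It follows that $c\le\mathbf E\zeta_I^2\le1/6$ and $\mathbf E\zeta_I^4\le C$, whence $\mathbf E|\zeta_I|\ge c$ by Hölder's inequality. The sum $\Sigma=\sum_I|\zeta_I|$ thus has $\mathbf E\Sigma\ge cT$ and $\mathbf E\Sigma^2\le T^2$. By the Paley–Zygmund inequality,

$$\mathbf P\{\Sigma\ge c_0T\}\ge4c_1,\tag{23}$$

where $c_0$ and $c_1$ do not depend on $\kappa$.

Define a distribution function by

$$Q^*(x)=Q^0(x)+\kappa w\sum_I\operatorname{sgn}(\zeta_I)\,g_I(x).$$

It is that of a finite measure on $\Omega$, because the added term has slope at most $\kappa w$ in absolute value. Almost surely under $P$,

$$h=r_{Q^*}/r-1=h_0+\kappa\sum_I\operatorname{sgn}(\zeta_I)\,h_I\ge-1/2.$$

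Using $\log(1+h)\ge h-h^2$, we obtain $\mathcal L(Q^*)-\mathcal L(Q)\ge\kappa\Sigma-Y_0$, where

$$Y_0=\Big|n\int h_0\,dZ\Big|+2n\int\Big(h_0^2+\kappa^2\sum_Ih_I^2\Big)dP_n.$$

By (20), $\mathbf EY_0\le C\kappa^2T$ for large $n$. Fix $\kappa$ so small that Markov's inequality gives $\mathbf P\{Y_0>c_0\kappa T/2\}\le c_1$. With (23), this proves the lemma for $c_2=c_0\kappa/2$. ∎

From now on $\kappa$ is fixed. For a function $\phi$ of bounded variation, write

$$\Gamma_I(\phi)=n\int_I\phi\,dZ-\frac n4\int_I\phi^2\,dP.$$

LEMMA 3.2. *Let $I$ and $\tau>0$ be fixed, with $1\le\tau^2\le nP(I)$. There is a random variable $Y_I\ge0$ with $\mathbf EY_I\le CnP(I)/\tau^2$ such that, almost surely,*

$$\Gamma_I(\phi)\le Y_I+C\tau V_I(\phi)\qquad\text{for all }\phi.$$

PROOF. Let $\omega(J)=\sup_{J'\subset J}n|Z(J')|$, and suppose that $z=nP(J)/\tau^2\le1$. After symmetrization, and given the observations, the partial sums over $J$ form a simple random walk with $nP_n(J)$ steps. By Lévy's inequality and $\tau\ge1$, for $y\ge0$,

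$$\mathbf Ee^{y\omega(J)/\tau}\le4\,\mathbf E\{\cosh(4y/\tau)\}^{nP_n(J)}\le4\exp(ze^{4y}).$$

Taking $e^{4y}=1/z$ gives

$$\mathbf P\{\omega(J)>12\tau\}\le4ez^3.\tag{24}$$

Divide $I$ into $k_0=\lceil nP(I)/\tau^2\rceil$ intervals of equal probability. Bisect, in probability, every interval with $\omega>12\tau$, and continue in this way. An interval of generation $i$ has $2^{-i-1}\le z\le2^{-i}$. By (24), the expected number bisected in generation $i$ is at most $Ck_04^{-i}$. So the process ends almost surely.

Let $Y_I=\sum_JnZ(J)^2/P(J)$, the sum being over the final intervals. A final interval of generation $i$ contributes at most $C2^i$, so $\mathbf EY_I\le Ck_0$. On a final interval $J$, let $\bar\phi$ be the $P$-average of $\phi$. By Jensen's inequality and (4),

$$\Gamma_J(\phi)\le n\bar\phi Z(J)-\frac n4\bar\phi^2P(J)+n\int_J(\phi-\bar\phi)\,dZ\le\frac{nZ(J)^2}{P(J)}+C\tau V_J(\phi).$$

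Summing over $J$ proves the lemma. ∎

LEMMA 3.3. *Let $0<\eta\le\min\{1,L_0-1\}/7$. For large $n$ there is a random variable $Y\ge0$ with $\mathbf EY\le C\eta^{1/3}T$ such that, almost surely on $\mathcal E\cap\{S\le\eta^6LN\}$,*

$$\mathcal L(\hat Q)-\mathcal L(Q)\le Y.$$

PROOF. On $(0,L+1)$ put

$$v=\tfrac12(1+r_{\hat Q}/r),\qquad\phi=\log\min\{v,4\},\qquad\chi=\log v-\phi\ge0.$$

Since $v\ge1/2$, we have $v-1\ge\phi+\phi^2/4+2\chi$. By the concavity of $\mathcal L$,

$$\tfrac12\{\mathcal L(\hat Q)-\mathcal L(Q)\}\le\mathcal L\big(\tfrac12(\hat Q+Q)\big)-\mathcal L(Q)\le\Gamma_{(0,L+1)}(\phi)+n\int\chi\,d(P_n-2P).\tag{25}$$

We first discard everything outside $(1,L)$. Apart from endpoints, the rest of $(0,L+1)$ consists of at most three intervals on each of which $r$ is constant and $r_{\hat Q}$ is monotone. Call these the outer intervals. On each of them $\|\phi\|_I\le C$ and $\|\chi\|_I\le Cl$. By (5), the same bounds hold on each subinterval of $(1,L)$ of length at most $1$. From (7),

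$$n|Z(J)|\le snP(J)+Cl/s\qquad\text{for all }J\text{ and }0<s\le1.\tag{26}$$

By (4) and the case $s=1$ of (26), the last term of (25) is at most $CLl^2$.

On an outer interval $I$, the sets $\{\phi>y\}$ and $\{\phi<-y\}$ are intervals, and $|\phi|\le2$. Integrate over $y$, using (26) with $s=y/2$ for $y\ge1/n$. This gives

$$n\int_I\phi\,dZ\le2+\int_{1/n}^2\Big\{\frac{ny}2P\big(I\cap\{|\phi|>y\}\big)+\frac{Cl}y\Big\}dy\le\frac n4\int_I\phi^2\,dP+Cl^2.$$

Hence

$$0\le\tfrac12\{\mathcal L(\hat Q)-\mathcal L(Q)\}\le\Gamma_{(1,L)}(\phi)+CLl^2.\tag{27}$$

Next we show that $\phi$ varies little away from the integers. By (4), (7) and (27),

$$n\int_{(1,L)}\phi^2\,dP\le CL(Nl)^{1/2}.$$

By (4) and (26), the same bound holds with $P_n$ in place of $P$. So for large $n$ at most $\eta^2LN$ observations in $(1,L)$ have $v(X_j)>4$. Call an observation in $(1,L)$ good if

$$v(X_j)\le4\qquad\text{and}\qquad|\hat\theta_j-\lfloor X_j\rfloor|\le\eta^2.$$

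Since $S\le\eta^6LN$, all but at most $2\eta^2LN$ of the observations in $(1,L)$ are good.

For each integer $1\le k<L$, let $k'=\min\{k+1,L\}$. If $k'-k\ge5\eta$, call $I_k=(k+2\eta,\,k'-2\eta)$ a middle interval. By (7), each of its two neighbors $(k+\eta,\,k+2\eta)$ and $(k'-2\eta,\,k'-\eta)$ contains at least $\eta N/(2m)$ observations. Except for at most $4m\eta L$ values of $k$, both neighbors therefore contain good observations, say $x$ and $y$ with $x<y$.

For such a $k$, consider

$$F(u)=\int_{[u-1,u]}(\theta-k)\,d\hat Q(\theta)=r_{\hat Q}(u)\{t_{\hat Q}(u)-k\}.$$

As $x$ and $y$ are good, $|F(x)|$ and $|F(y)|$ are at most $7w\eta^2$. On the other hand,

$$F(y)-F(x)=\int_{(x,y]}(\theta-k)\,d\hat Q+\int_{[x-1,y-1)}(k-\theta)\,d\hat Q\ge\eta\,V_{[x,y]}(r_{\hat Q}).$$

Hence $V_{I_k}(\phi)\le V_{I_k}(r_{\hat Q})/w\le14\eta$. For the exceptional values of $k$ we still have $V_{I_k}(\phi)\le C$. Thus

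$$\sum_kV_{I_k}(\phi)\le C\eta L.\tag{28}$$

Finally we apply Lemma 3.2; for large $n$ its hypothesis holds in both cases below. On the middle intervals take $\tau=(N/\eta)^{1/3}$. The $Y_I$ then have total expectation at most $C\eta^{2/3}T$, and by (28) the terms $C\tau V_I(\phi)$ add up to at most $C\eta^{2/3}T$.

The rest of $(1,L)$ consists of at most $2L$ intervals, with lengths between $2\eta$ and $7\eta$. On these take $\tau=(\eta N)^{1/3}$ and use $V_I(\phi)\le C$. Both sums are then at most $C\eta^{1/3}T$.

By (20), $Ll^2\le\eta^{1/3}T$ for large $n$. So (27) proves the lemma with $Y=2\sum_IY_I+C\eta^{1/3}T$. ∎

**THEOREM 3.1.** *Let $1/m\le f\le1$ and $L_0>1$. There are $c>0$ and $n_0$, depending only on $m$ and $L_0$, such that for $n\ge n_0$ and $L_0\le L\le n^{1/2}$,*

$$\sup_{\boldsymbol\theta\in[0,L]^n}D(\boldsymbol\theta,\hat{\boldsymbol\theta})\ge c\min\{1,(L^4/n)^{2/5}\}.$$

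PROOF. Fix $\eta$ so small that the variable of Lemma 3.3 satisfies $\mathbf P\{Y\ge c_2T\}\le c_1$. By Lemma 3.1, with probability at least $2c_1-1/n\ge c_1$, the event $\mathcal E$ occurs and

$$\mathcal L(\hat Q)-\mathcal L(Q)\ge c_2T>Y.$$

Lemma 3.3 then forces $S>\eta^6LN$. By (22), the supremum is at least $c_1\eta^6Lw$, which is the asserted bound. ∎

Theorems 1.2, 2.1 and 3.1 together give the following comparison.

COROLLARY 3.1. *Let $f\equiv1$.*

(a) *For fixed $L>1$, the maximal modified regret of $\hat{\boldsymbol\theta}$ is $n^{-2/5+o(1)}$, while that of $\tilde{\boldsymbol\theta}$ is $O(n^{-1/2})$.*

(b) *Let $L=n^\alpha$ with $0<\alpha<1/2$. The maximal modified regret of $\tilde{\boldsymbol\theta}$ tends to zero. That of $\hat{\boldsymbol\theta}$ tends to zero if and only if $\alpha<1/4$.*

*Remark 1.* When $L$ is an integer, the parameters drawn from (21) are integers. The rule $\lfloor X_j\rfloor$ then recovers every $\theta_j$ without error and $R(G_n)=0$. So the failure in Theorem 3.1 occurs at parameters that a simple rule estimates exactly.

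*Remark 2.* For $f\equiv1$, Theorems 2.1 and 3.1 also hold when the likelihood is maximized over all distributions on the line. Such a maximizer is carried by $[-1,L+1]$, and Theorem 2.1 applies to that interval. Moving its mass outside $\Omega$ to the nearer end of $\Omega$ gives a maximizer over $\Omega$ with the same Bayes rule on $(1,L)$. This leaves $S$ unchanged, so the lower bound also persists.

*Remark 3.* Theorems 1.2, 2.1 and 3.1 hold as well for the empirical Bayes regret $n^{-1}\sum_j\mathbf E(t_j-\theta_j)^2-R(G)$, maximized over priors $G$ on $\Omega$. The lower bound was proved for this quantity in (22). The upper bounds follow by averaging over $\boldsymbol\theta$, since $\mathbf ER(G_n)\le R(G)$.

## REFERENCES

[1] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators, *Probab. Theory Related Fields*, **97**, 113–150.

[2] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070.

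[3] Fox, R. (1970). Estimating the empiric distribution function of certain parameter sequences, *Ann. Math. Statist.*, **41**, 1845–1852.

[4] Fox, R. (1978). Solutions to empirical Bayes squared error loss estimation problems, *Ann. Statist.*, **6**, 846–853.

[5] Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring, arXiv:2504.14555.

[6] Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods, arXiv:2209.01328.

[7] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.*, **37**, 1647–1684.

[8] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.*, **27**, 887–906.

[9] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory, *Ann. Statist.*, **11**, 86–94.

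[10] Nogami, Y. (1981). The set-compound one-stage estimation in the nonregular family of distributions over the interval $[\theta,\theta+1)$, *Ann. Inst. Statist. Math.*, **33**, A, 67–80.

[11] Nogami, Y. (1982). A rate of convergence for the set compound estimation in a family of certain retracted distributions, *Ann. Inst. Statist. Math.*, **34**, A, 241–257.

[12] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

[13] Robbins, H. (1950). A generalization of the method of maximum likelihood: estimating a mixing distribution (abstract), *Ann. Math. Statist.*, **21**, 314–315.

[14] van de Geer, S. (2000). *Empirical Processes in M-Estimation*, Cambridge University Press.

[15] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
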